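\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\CJ}{\mathsf{CJ}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pp}{\mathfrak p}
\newcommand{\sn}{\mathsf s}

\title[Differential equations for $\Sine_\beta$]{The $\Sine_\beta$ gap probability is differentially algebraic exactly for rational $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For $\beta=1,2,4$ the gap probability of the $\Sine_\beta$ process is expressed through a Painlev\'e transcendent. We determine all $\beta>0$ for which a description by an algebraic differential equation is possible. The gap probability, the nearest-neighbour spacing density and the pair correlation each satisfy a nonzero equation
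\[
Q\bigl(x,f(x),f'(x),\ldots,f^{(k)}(x)\bigr)=0,\qquad Q\text{ a polynomial},
\]
if and only if $\beta$ is rational. For rational $\beta$ we also obtain such an equation for the Tracy--Widom distribution function. The equations come from a finite-$N$ Ward identity and a monodromy representation whose dimension is bounded independently of $N$; they are not claimed to be minimal. The obstruction at irrational $\beta$ lies in the fusion expansion of the pair correlation. The pole of its second-order coefficient $-\beta^2/[40(2\beta-1)]$ belongs to a two-parameter family of poles, and this family puts more primes in the denominators of the coefficients than an algebraic differential equation allows.
\end{abstract}
\maketitle

\section{Introduction}
Let $\Sine_\beta$ be the bulk limit of the beta ensembles \cite{KS2009,VV2009,VV2017}, normalized to have intensity $1/(2\pi)$. Write $M_x$ for its number of points in an interval of length $x$, and put
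\[
E_\beta(k;x)=\mathbb P(M_x=k),\qquad G_\beta(x,z)=\E z^{M_x}.
\]
Jimbo, Miwa, M\^ori and Sato \cite{JMMS1980} showed that $x\partial_x\log G_2$ solves a form of the fifth Painlev\'e equation. The cases $\beta=1,4$ reduce to the same family of transcendents \cite[Chapter 8]{Forrester2010}. It is a long-standing question whether there is a differential equation for other values of $\beta$.

Most of what is known concerns even integers. For these, the pair correlation $\rho^{(2)}_\beta$ is a Selberg-type integral \cite[Chapter 13]{Forrester2010} and is governed by a finite linear system \cite{FR2012,QuValko2025}. At $\beta=6$ it can be written with Bessel functions \cite{QiuEtAl2026}. Ha \cite{Ha1995} and Okounkov \cite{Okounkov1997} gave integral formulas for correlation functions at rational $\beta$. For general $\beta$, Qu and Valk\'o \cite{QuValko2025} obtained an infinite linear system. At the soft edge, Rumanov \cite{Rumanov2015} constructed Lax pairs for even $\beta$, and the Tracy--Widom law at $\beta=6$ was studied in this way in \cite{Rumanov2016,GIKM2016,ItsProkhorov2020}. We know of no earlier result excluding a differential equation at any $\beta$.

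Our starting point is the behaviour at short distance. Using the stochastic-zeta formula of Assiotis and Najnudel \cite{AN2026}, Fang \cite{Fang2026a} proved that for $\beta>1/2$
\begin{equation}\label{eq:fang}
\rho^{(2)}_\beta(0,x)=C^{(2)}_\beta|x|^\beta\Bigl[1-\frac{\beta^2}{40(2\beta-1)}x^2+o(x^2)\Bigr].
\end{equation}
Fang then treated $\beta\le1/2$ \cite{Fang2026b} and found further poles, at $2\beta=3$ and $5\beta=2$, in the fourth-order coefficient \cite{Fang2026c}. In \cite{Fang2026a} the pole marks a threshold of integrability. We show that these poles also have an arithmetic effect, which rules out a differential equation at every irrational $\beta$. We then show that there is no other obstruction.

Call an analytic function or formal series $f$ \emph{differentially algebraic} if $Q(x,f,\ldots,f^{(k)})=0$ for some nonzero complex polynomial $Q$. The \emph{complexity} of the equation is the larger of $k$ and the total degree of $Q$. The functions in the next theorem are real analytic for $x>0$, by Proposition~\ref{prop:analytic}.

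\begin{theorem}[Arithmetic dichotomy]\label{thm:main}
For $\beta>0$ the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\beta$ is rational;
\item the gap probability $E_\beta(0;\cdot)$ is differentially algebraic;
\item $G_\beta(\cdot,z)$ is differentially algebraic for some complex $z\ne1$;
\item the pair correlation $\rho^{(2)}_\beta(0,\cdot)$ is differentially algebraic.
\end{enumerate}
If $\beta$ is rational, then one equation, independent of $z$, is satisfied by all the functions $G_\beta(\cdot,z)$, and every $E_\beta(k;\cdot)$ is differentially algebraic.
\end{theorem}

The same dichotomy follows for the spacing density $2\pi E_\beta''(0;x)$. Differentially algebraic functions include the elementary, Bessel, hypergeometric and Painlev\'e functions. They are preserved by algebraic operations, composition, differentiation and indefinite integration. So at irrational $\beta$ no finite formula built in this way gives the gap probability or the pair correlation. This holds even though the pair correlation depends analytically on $\beta$ \cite{LQVV2026}.

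The rational half is proved at finite $N$, with a charge $\delta$ at one end of the arc. The values $\delta=m\beta/2$ are the fused environments of \cite{Fang2026a}, and $\delta\to\infty$ gives the Gaussian ensemble.

\begin{theorem}[Finite ensembles and the soft edge]\label{thm:rational}
Let $\beta>0$ be rational.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $N\ge2$ and $\delta\ge0$. In the circular Jacobi ensemble $\CJ_{N,\beta,\delta}$, the function $\E z^{\#\{j:\,0<\phi_j<\alpha\}}$ of $\xi=e^{i\alpha}$ satisfies an algebraic differential equation that does not depend on $z$. Its complexity is bounded in terms of $\beta$ alone.
\item The Tracy--Widom distribution function $F_\beta$ is real analytic and differentially algebraic.
\end{enumerate}
\end{theorem}

The irrational half concerns the series that begins with \eqref{eq:fang}. Throughout the paper $\theta=\beta/2$. A box $(i,j)$ of a partition $\kappa$ has content $c_{ij}=j-1-\theta(i-1)$. With $a$ and $l$ the arm and leg lengths of a box, put $H_\kappa=\prod(a+\theta l+\theta)$ and $H'_\kappa=\prod(a+\theta l+1)$. For irrational $\beta$ define
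\begin{equation}\label{eq:B}
\mathcal B(X)=\sum_{m\ge0}b_mX^m,\qquad
b_m=\sum_{|\kappa|=m}\frac{\theta^m}{H_\kappa H'_\kappa}\prod_{(i,j)\in\kappa}\frac{(c_{ij}-2\theta)^2}{c_{ij}-4\theta}.
\end{equation}

\begin{theorem}[The fusion series]\label{thm:fusion}
Let $\beta>0$ be irrational. There are formal power series $\mathcal R_k$ such that, as $x\downarrow0$,
\[
\rho^{(2)}_\beta(0,x)\sim C^{(2)}_\beta x^\beta\sum_{k\ge0}x^{k\beta}\mathcal R_k(x),
\qquad \mathcal R_0(x)=e^{-i\theta x}\mathcal B(-ix).
\]
The series $\mathcal R_0$ is not differentially algebraic.
\end{theorem}

The main assertion here is the last one. Partition sums of the type \eqref{eq:B} are familiar from \cite[Chapter 13]{Forrester2010} and \cite{AGS2022}.

For rational $\beta$ we insert the factor $\prod_j(1-ve^{-i\phi_j})^{-\theta}$ in the average. The result satisfies a Ward identity of Belavin--Polyakov--Zamolodchikov type, like the equations in \cite{Rumanov2015}. If $\theta$ has denominator $q$, we show that its continuations in $v$ span a space of dimension at most $2q$, whatever the value of $N$. The contour identity behind this belongs to the Dotsenko--Fateev calculus \cite{DF1984,FR2012}. The idea that a Fourier sum over occupation numbers makes the monodromy finite-dimensional appears, in the case corresponding to $\beta=2$, in Iorgov--Lisovyy--Teschner \cite{ILT2015}. For irrational $\beta$ we compare Hurwitz's restriction on denominators \cite{Hurwitz1889} with the Chebyshev--Nagell count of large prime factors \cite{Nagell1921}.

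We do not prove a converse at the soft edge.
\begin{conjecture}\label{conj:edge}
For irrational $\beta>0$, the function $F_\beta$ is not differentially algebraic.
\end{conjecture}

\paragraph{Organization.}
Section~\ref{sec:cj} gives bounds that are uniform in $N$. Sections~\ref{sec:ward} and \ref{sec:monodromy} derive two linear equations for the inserted average, and Section~\ref{sec:rational} combines them to settle the rational case. Section~\ref{sec:series} identifies the fusion series. Section~\ref{sec:poles} studies its denominators and completes the proofs. Checks and open problems follow. Standard facts on algebraic differential equations are proved in Appendix~\ref{app}.

\section{Circular Jacobi ensembles and fused amplitudes}\label{sec:cj}
Write $\Delta$ for the Vandermonde product. The ensemble $\CJ_{N,\beta,\delta}$ has density proportional to
\[
|\Delta(e^{i\phi})|^\beta\prod_{j=1}^N|1-e^{i\phi_j}|^{2\delta},\qquad \phi\in(0,2\pi)^N.
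\]
For $\delta=0$ this is the circular beta ensemble. In the variables $t_j=2N\tan(\phi_j/2)$ its density is
\[
\mathcal Z_N^{-1}|\Delta(t)|^\beta\prod_jw_N(t_j),\qquad w_N(t)=(1+t^2/4N^2)^{-\theta(N-1)-1},
\]
and the point process $\{t_j\}$ converges to $\Sine_\beta$ \cite{KS2009,VV2017}. Let $p_{N,n}(r)$ be the probability of exactly $n$ points in $[-r,r]$, and put $P_N(r,z)=\sum_np_{N,n}(r)z^n$.

For complex $t_1,\ldots,t_n$ of modulus at most $r<2N$, define
\[
J_{N,n}(t;r)=\frac{N!}{(N-n)!\,\mathcal Z_N}\prod_lw_N(t_l)
\int_{|y_k|>r}\prod_{k,l}|y_k|^\beta\Bigl(1-\frac{t_l}{y_k}\Bigr)^\beta\,|\Delta(y)|^\beta\prod_{k=1}^{N-n}w_N(y_k)\,dy,
\]
and set $J_{N,n}=0$ for $n>N$. This function is continuous on the closed polydisc and holomorphic inside it. For real $t$, the product $|\Delta(t)|^\beta J_{N,n}(t;r)$ is the Janossy density of $[-r,r]$. In particular
\begin{equation}\label{eq:janossy}
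p_{N,n}(r)=\frac1{n!}\int_{[-r,r]^n}|\Delta(t)|^\beta J_{N,n}(t;r)\,dt.
\end{equation}
The number $C_{N,n}=J_{N,n}(0;0)$ is the leading fusion constant at finite $N$.

\begin{lemma}\label{lem:bound}
For each $R>0$ there are $C$ and $N_0$ such that
\[
|J_{N,n}(t;r)|\le C^{n^2}\Gamma(1+\theta n)^{-n}\qquad(N\ge N_0,\ n\ge0,\ |t_l|\le r\le R).
\]
\end{lemma}
\begin{proof}
Assume $1\le n\le N$, and take $N_0$ so large that $|w_N|\le2$ on the disc of radius $R$. Dropping the constraint on $y$ and applying H\"older's inequality gives $|J_{N,n}|\le2^n\max_l\mathcal J(t_l)$, where
\[
\mathcal J(t)=\frac{N!}{(N-n)!\,\mathcal Z_N}\int_{\R^{N-n}}|\Delta(y)|^\beta\prod_k|y_k-t|^{n\beta}w_N(y_k)\,dy.
\]
Since $\mathcal J(\bar t)=\mathcal J(t)$, we may assume $\Im t\ge0$. Then $\zeta=(2N+it)/(2N-it)$ lies in the closed unit disc. Let $X$ be the characteristic polynomial of the circular ensemble of size $N-n$. Returning to angles,
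\[
\mathcal J(t)=C_{N,n}\,|1-it/2N|^{n\beta(N-n)}\,\frac{\E|X(\zeta)|^{n\beta}}{\E|X(1)|^{n\beta}}\le C_{N,n}e^{n\theta R},
\]
because $\E|X(\zeta)|^{n\beta}$ is subharmonic and rotation invariant.

Put $g_j=\Gamma(1+\theta j)$. The circular partition function is $(2\pi)^Ng_N/g_1^N$, and Morris's integral gives $\E|X(1)|^{n\beta}=\prod_{j=0}^{N-n-1}g_jg_{j+2n}/g_{j+n}^2$; see \cite[Chapter 4]{Forrester2010}. The product telescopes, and
\begin{equation}\label{eq:constant}
C_{N,n}=\frac{N!}{(N-n)!\,N^n}\Bigl(\frac{g_1}{2\pi}\Bigr)^n
\prod_{j=0}^{n-1}\frac{g_j}{g_{n+j}}\prod_{j=1}^{n-1}\frac{g_{N+j}}{N^{\theta n}g_{N-n+j}}.
\end{equation}
Log-convexity gives $g_j/g_{n+j}\le1/g_n$. Each factor in the last product is at most $(1+2\theta)^{\theta n}$, since $\Gamma'(x)/\Gamma(x)<\log x$.
\end{proof}

Formula \eqref{eq:constant} also shows that $C_{N,2}\to C^{(2)}_\beta=\theta^{2\theta}g_1^3/(4\pi^2g_2g_3)$.

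\begin{proposition}\label{prop:analytic}
Let $\beta>0$ and $R>0$. For large $N$, the function $P_N$ extends holomorphically to $\{|r|<R,\ \Re r>0\}\times\CC$. It is bounded there uniformly in $N$ when $z$ is bounded, and it converges locally uniformly to $G_\beta(2r,z)$.
\end{proposition}
\begin{proof}
Let $\gamma$ be the piecewise linear map sending $-2,-1,1,2$ to $-R,-r,r,R$. For $0<r<R$, summing over the configuration in $[-R,R]$ gives
\[
P_N(r,z)=\sum_n\int_{-2<s_1<\cdots<s_n<2}z^{\#\{l:|s_l|<1\}}\prod_{k<l}\bigl(\gamma(s_l)-\gamma(s_k)\bigr)^\beta J_{N,n}(\gamma(s);R)\prod_l\gamma'(s_l)\,ds.
\]
For complex $r$ in the half-disc, $\Re\gamma$ is strictly increasing and $|\gamma|<R$ on $(-2,2)$. Each term is therefore holomorphic. Lemma~\ref{lem:bound} bounds the sum by $\sum_nC^{n^2}\Gamma(1+\theta n)^{-n}<\infty$. Convergence holds for real $r$ and $|z|\le1$, and Vitali's theorem extends it.
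\end{proof}

We shall use the relation
\begin{equation}\label{eq:m}
\mathsf m(x):=\E\binom{M_x}2=\tfrac12\partial_z^2G_\beta(x,1),\qquad \mathsf m''(x)=\rho^{(2)}_\beta(0,x).
\end{equation}

\section{A finite-\texorpdfstring{$N$}{N} Ward identity}\label{sec:ward}
Fix $N\ge2$, $\delta\ge0$ and $0<\alpha<2\pi$. Put $\xi=e^{i\alpha}$ and $\partial_\xi=-i\xi^{-1}\partial_\alpha$. With the expectation taken in $\CJ_{N,\beta,\delta}$, define for $|v|<1$
\begin{equation}\label{eq:F}
F(v)=\E\Bigl[z^{\#\{j:\,\phi_j<\alpha\}}\prod_{j=1}^N(1-ve^{-i\phi_j})^{-\theta}\Bigr]=\sum_{k\ge0}h_k(\xi)v^k.
\end{equation}
The function in Theorem~\ref{thm:rational}(a) is $h_0$. Write $D=v\partial_v$.

\begin{proposition}[Ward identity]\label{prop:ward}
Let $\beta>0$, and put $\mathsf A(k)=k(k+\theta(N-1)+\delta)$ and $\mathsf B(k)=(k+\theta N)(k-\delta)$. Then
\begin{equation}\label{eq:ward}
(\xi-v)\bigl[\mathsf A(D)-v\mathsf B(D)\bigr]F=\theta v\,\xi(\xi-1)\,\partial_\xi F.
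\end{equation}
Consequently $h_k=\mathcal D_kh_0$, where $\mathcal D_k$ is a linear differential operator of order exactly $k$, independent of $z$. Its coefficients are rational in $\xi$, with degrees bounded in terms of $k$ alone.
\end{proposition}
\begin{proof}
Let $\mathcal F$ be the density multiplied by the product in \eqref{eq:F}. Put $f(\phi)=v/(e^{i\phi}-v)$, $f_j=f(\phi_j)$ and $f_0=f(0)$. Integrate $\sum_j\partial_{\phi_j}[(f_j-f_0)\mathcal F]$ against $z^{\#\{j:\phi_j<\alpha\}}$. Only the jumps at $\alpha$ contribute, so the integral equals $(f(\alpha)-f_0)\partial_\alpha F$.

To compute the integrand, use
\[
f'=-i(f+f^2),\qquad (f_j-f_k)\cot\frac{\phi_j-\phi_k}2=-i(f_j+f_k+2f_jf_k).
\]
With $S=\sum_{j=1}^Nf_j$ and $S_2=\sum_{j=1}^Nf_j^2$, the integrand equals
\[
-i\bigl[S+S_2+\theta S^2+\theta(N-1)S-\theta f_0S+\delta(1+2f_0)S+\delta Nf_0\bigr]\mathcal F.
\]
Now $D\mathcal F=\theta S\mathcal F$ and $D^2\mathcal F=\theta(S+S_2+\theta S^2)\mathcal F$. Multiplying by $i\theta(1-v)(\xi-v)$ gives \eqref{eq:ward}.

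Set $u_k=\mathsf A(k)h_k-\mathsf B(k-1)h_{k-1}$, with $h_{-1}=0$. Then \eqref{eq:ward} reads $\xi u_{k+1}-u_k=\theta\xi(\xi-1)h_k'$. It follows that every $h_k$ is smooth. Since $\mathsf A(k+1)>0$, the last assertion follows by induction.
\end{proof}

The Ward identity alone puts no constraint on $h_0$. For rational $\beta$ a second equation, in the variable $v$ only, will supply one.

\section{Monodromy of bounded rank at rational \texorpdfstring{$\beta$}{beta}}\label{sec:monodromy}
Write $v=e^{i\eta}$, $\omega=e^{i\pi\theta}$ and $\sn(\zeta)=2\sin(\zeta/2)$. On the half-planes $\pm\Im\zeta\ge0$ we use the branches
\[
\sn_\pm(\zeta)^\lambda=e^{\pm i\lambda(\pi-\zeta)/2}(1-e^{\pm i\zeta})^\lambda.
\]
They equal $|\sn(\zeta)|^\lambda$ on $(0,2\pi)$ and $e^{\pm i\pi\lambda}|\sn(\zeta)|^\lambda$ on $(-2\pi,0)$.

Let $(a,b)$ be either $(0,\alpha)$ or $(\alpha-2\pi,0)$. Let $\Omega^N_n$ be the set of configurations $a<\phi_1<\cdots<\phi_N<a+2\pi$ with exactly $n$ points below $b$. For real $\nu$ and $\pm\Im\eta>0$, put
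\[
\mathcal I^\pm(\phi;\eta)=|\Delta(e^{i\phi})|^{2\theta}\prod_j|\sn(\phi_j)|^{2\delta}e^{i\nu(\phi_j-\eta)}\sn_\pm(\eta-\phi_j)^{-\theta},
\qquad
\Psi_n^\pm(\eta)=\int_{\Omega^N_n}\mathcal I^\pm(\phi;\eta)\,d\phi.
\]
For $\nu=\theta/2$ and $(a,b)=(0,\alpha)$, the sum $\sum_nz^n\Psi_n^+$ is a nonzero constant multiple of $F$. In this section the implied constants may depend on $N,\delta,\alpha$ and $z$. Only the exponents matter.

\begin{lemma}[Crossing relations]\label{lem:crossing}
Let $\beta>0$ and $\nu=\pm\theta/2$. There are a constant $c\ne0$ and holomorphic functions $Y_0,\ldots,Y_{N-1}$ on the upper half-plane with the following properties. With $Y_{-1}=Y_N=0$, the function $\Psi_n^-$ continues analytically
\begin{equation}\label{eq:crossing}
\begin{aligned}
&\text{through }(a,b)&&\text{to}\quad\omega^{2(N-n)}\Psi_n^++cY_{n-1},\\
&\text{through }(b,a+2\pi)&&\text{to}\quad\omega^{2(N-n)}\Psi_n^++Y_n.
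\end{aligned}
\end{equation}
Let $h=\Im\eta$, with $\Re\eta$ bounded. For $h\le1$,
\begin{equation}\label{eq:near}
\Psi_n^+,\,Y_n=O(h^{-2\theta}),\qquad\text{and}\qquad Y_n=O(|\eta|^{2\delta}h^{-2\theta})\quad\text{if }b=0.
\end{equation}
For $h\ge1$,
\begin{equation}\label{eq:far}
\Psi_n^+=O\bigl(e^{N(\nu-\theta/2)h}\bigr),\qquad Y_n=O\bigl(e^{(N(\nu+\theta/2)+\delta)h}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We prove \eqref{eq:crossing} for any fixed real $\nu$. First let $0<\theta<1$. Place one particle on the segment from $b$ to $\eta$:
\[
Y_n(\eta)=\int_{\Omega^{N-1}_n}\mathcal I^+(\phi;\eta)\,(1-\omega^2)\int_b^\eta
\sn_+(\sigma)^{2\delta}e^{i\nu(\sigma-\eta)}\sn_+(\eta-\sigma)^{-\theta}\prod_{j=1}^{N-1}\sn_+(\sigma-\phi_j)^{2\theta}\,d\sigma\,d\phi.
\]
By dominated convergence, $\Psi_n^\pm$ and $Y_n$ converge, locally boundedly, as $\eta$ approaches either interval.

Take $\eta$ real, and let $\mathcal I$ be the $N$-particle integrand with $|\sn|$ in place of $\sn_\pm$. Let $k$ be the number of particles between $\eta$ and $b$. On $\Omega_n^N$ the number of particles above $\eta$ is $N-n+k$ if $\eta<b$, and $N-n-k$ if $\eta>b$. Hence
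\begin{equation}\label{eq:jump}
\Psi_n^--\omega^{2(N-n)}\Psi_n^+=\operatorname{sgn}(b-\eta)\,\omega^{N-n}\int_{\Omega_n^N}(\omega^k-\omega^{-k})\,\mathcal I\,d\phi.
\end{equation}
If $\eta>b$, the points $(\phi,\sigma)$ in $Y_n$ form a configuration of $\Omega^N_n$, and $\sigma$ can be any of the $k$ particles in $(b,\eta)$. The total phase is
\[
(1-\omega^2)\,\omega^{-(N-n-k)}\sum_{l=0}^{k-1}\omega^{2(N-n-k+l)}=-\omega^{N-n}(\omega^k-\omega^{-k}).
\]
If $\eta<b$, the points in $Y_{n-1}$ form a configuration of $\Omega^N_n$. The orientation of the segment is reversed, and the total phase is
\[
-(1-\omega^2)\,\omega^{-(N-n+k)}\sum_{l=0}^{k-1}\omega^{2(N-n+l)}=\omega^{N-n}(\omega^k-\omega^{-k}),
\]
multiplied by the constant phase $1/c$ of $\sn_+(\sigma)^{2\delta}$ on $(a,b)$. Comparison with \eqref{eq:jump} shows that the two sides of \eqref{eq:crossing} have the same boundary values.

Next replace $(1-\omega^2)\int_b^\eta$ by the equal keyhole integral that starts and ends at $b$ and circles $\eta$ clockwise at radius $\min(1,h)/2$. This defines $Y_n$ holomorphically for $\Re\theta>0$.

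For $h\le1$, let $e^{i\phi_l}$ be the particle nearest to $v$. For $j\ne l$ we have $|e^{i\phi_j}-e^{i\phi_l}|\le2|e^{i\phi_j}-v|$. The Vandermonde factor therefore absorbs all the singular factors except one, and $\mathcal I^\pm=O(|\Im\eta|^{-\Re\theta})$. On the keyhole, $|\sn(\eta-\sigma)|$ is at least a constant times $h$, and $|\sigma-b|\le2|\eta-b|$. This proves \eqref{eq:near}, with $\Re\theta$ in place of $\theta$, locally uniformly in $\theta$.

These bounds imply that the boundary values exist as distributions and are holomorphic in $\theta$. They agree for $0<\theta<1$, hence for all $\Re\theta>0$. Two holomorphic functions with the same distributional boundary value on an interval continue each other; see \cite[Sections 3.1 and 4.4]{Hormander}. This proves \eqref{eq:crossing}.

Finally let $\theta>0$, $|\nu|=\theta/2$ and $h\ge1$. Each particle in $\mathcal I^+$ contributes $O(e^{(\nu-\theta/2)h})$. The $\sigma$-integrand is $O(e^{((N-1)\theta+\delta)\Im\sigma})$. Integration gives \eqref{eq:far}.
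\end{proof}

\begin{proposition}\label{prop:ode}
Let $\theta$ be rational with denominator $q$. Put $C_*=4q(\theta+q)$ and $d_*=2C_*+3$. For all $N\ge2$, $\delta\ge0$, $0<\alpha<2\pi$ and $z\ne0$, there are polynomials $\pi_0,\ldots,\pi_{2q}$ of degree at most $d_*$, not all zero, such that
\begin{equation}\label{eq:ode}
\sum_{j=0}^{2q}\pi_j(v)D^jF=0.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: an invariant space.}
Take $\nu=\theta/2$. Let $\mathcal C$ be the $q$-dimensional space of sequences $(\gamma_n)_{n\in\Z}$ with $\gamma_{n+q}=z^q\gamma_n$. The shift is a bijection of $\mathcal C$. So is multiplication by $\omega^{2n}$, because $\omega^{2q}=1$. This is the only use of rationality. With $(a,b)=(0,\alpha)$, put
\[
V^\pm=\Bigl\{\sum_{n=0}^N\gamma_n\Psi_n^\pm:\gamma\in\mathcal C\Bigr\},\qquad d_\pm=\dim V^\pm\le q.
\]
Then $F\in V^+$. Passing to $(a,b)=(\alpha-2\pi,0)$ replaces $\Psi_n^+$ by $\Psi_{N-n}^+$ and $\Psi_n^-$ by $\omega^{-2n}\Psi^-_{N-n}$. So this second choice, with $1/z$ in place of $z$, gives the same two spaces. Translation by $2\pi$ acts on each of them by a scalar.

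Let $I$ range over the intervals of $\R\setminus(\{0,\alpha\}+2\pi\Z)$, and let $V_I^-$ be the continuation of $V^-$ through $I$. For both intervals adjacent to $b$, \eqref{eq:crossing} gives
\begin{equation}\label{eq:U}
V^++V_I^-=V^++\Bigl\{\sum_n\gamma_nY_n:\gamma\in\mathcal C\Bigr\}.
\end{equation}
Thus $U^+=V^++V_I^-$ does not depend on $I$, and it is invariant under translation by $2\pi$.

Complex conjugation exchanges $\Psi^+$ with $\Psi^-$ and changes the sign of $\nu$. So Lemma~\ref{lem:crossing} with $\nu=-\theta/2$ gives in the same way a space $U^-=V^-+V_I^+$ on the lower half-plane, independent of $I$. Continuation through any $I$ maps $U^+$ onto $U^-$. We have obtained a local system of functions of $v\in\CC\setminus\{0,1,\xi\}$, of rank
\[
\ell\le d_++d_-\le2q.
\]

\emph{Step 2: the Wronskian equation.}
Choose a basis of $U^+$ and form the matrix of its $\eta$-derivatives of orders $0,\ldots,\ell$. Let $W_j$ be the minor that omits order $j$. Then $\sum_j(-1)^jW_j\partial_\eta^jF=0$ and $W_\ell\not\equiv0$. Continuation along a loop multiplies all the $W_j$ by the same nonzero constant. Hence there are exponents $\lambda_0,\lambda_1,\lambda_2$, determined modulo $\Z$, such that each
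\[
\pi_j=(-i)^jv^{\lambda_0}(v-1)^{\lambda_1}(v-\xi)^{\lambda_2}W_j
\]
is single-valued and holomorphic on $\CC\setminus\{0,1,\xi\}$. These functions satisfy \eqref{eq:ode}.

\emph{Step 3: the degree.}
Put $e_\pm=\ell-d_\pm$ and $e_*=\max(e_+,e_-)$. A change of basis multiplies the $W_j$ by a constant. By \eqref{eq:U}, on each half-plane we may use a basis of $V^\pm$ completed by $e_\pm$ combinations of the corresponding $Y_n$, for either choice of $b$. Then \eqref{eq:far} and Cauchy's estimates give
\[
W_j=O\bigl(|v|^{-e_+(N\theta+\delta)}\bigr)\quad(v\to0),\qquad
W_j=O\bigl(|v|^{e_-\delta-d_-N\theta}\bigr)\quad(v\to\infty).
\]
By \eqref{eq:near}, $W_j=O(|\Im\eta|^{-C_*})$ near the real axis, since $\ell(2\theta+\ell)\le C_*$. Apply the sub-mean inequality to $\log|\pi_j|$ on the circle with centre $\eta$ and radius $|\eta-b|/2$. The mean of $\log|\Im\cdot|$ on a circle of radius $\varrho$ is at least $\log(\varrho/2)$. It follows that $\pi_j$ has at most poles at $v=1$ and $v=\xi$.

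Along the vertical line through $\eta=\alpha$ we have $W_j=O(|v-\xi|^{-C_*})$. Along one of the two vertical rays from $\eta=0$, the second bound in \eqref{eq:near} gives $W_j=O(|v-1|^{2\delta e_*-C_*})$. Choose the representatives so that
\[
\Re\lambda_0-e_+(N\theta+\delta),\qquad \Re\lambda_1-C_*+2\delta e_*,\qquad \Re\lambda_2-C_*
\]
lie in $[0,1)$. Then the three singularities of $\pi_j$ are removable, and its growth exponent at infinity is at most
\[
(e_+-d_-)N\theta+(e_++e_--2e_*)\delta+2C_*+3.
\]
The first term is nonpositive because $\ell\le d_++d_-$, and the second is nonpositive by the definition of $e_*$. So $\pi_j$ is a polynomial of degree at most $d_*$.
\end{proof}

\section{Proofs for rational \texorpdfstring{$\beta$}{beta}}\label{sec:rational}
\begin{proof}[Proof of Theorem~\ref{thm:rational}(a)]
Write $\pi_j=\sum_l\pi_{jl}v^l$. Equation \eqref{eq:ode} says that $\sum_{j,l}\pi_{jl}(k-l)^jh_{k-l}=0$ for every $k$. Let $K=(2q+1)(d_*+1)$, and put $k_s=s(d_*+1)-1$ for $1\le s\le K$. Then
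\begin{equation}\label{eq:det}
\det\bigl[(k_s-l)^j\,h_{k_s-l}\bigr]_{s,\,(j,l)}=0,\qquad 0\le j\le2q,\quad 0\le l\le d_*.
\end{equation}
This holds for every $\alpha$ and every $z\ne0$, and by continuity for $z=0$.

The determinant is a nonzero polynomial in the $h_k$. Indeed, different rows involve disjoint sets of variables. Assign $2q+1$ rows to each $l$, and in each such row set $h_{k_s-l}=1$ and the other variables equal to zero. The determinant becomes a product of nonzero Vandermonde determinants.

By Proposition~\ref{prop:ward}, $h_k=\mathcal D_kh_0$ is an invertible triangular substitution over $\CC(\xi)$, of bounded degree. Making it in \eqref{eq:det} and clearing denominators gives the required equation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for rational $\beta$]
Take $\delta=0$. By rotation invariance, $P_N(r,z)=h_0(\xi)$ with $\xi=((2N+ir)/(2N-ir))^2$. By Lemma~\ref{lem:closure} and Proposition~\ref{prop:analytic}, all the functions $G_\beta(\cdot,z)$ satisfy one equation. Apply Lemma~\ref{lem:coeff} with $T=z$ and with $T=z-1$, over the field of meromorphic functions on $\Re x>0$. This shows that every $E_\beta(k;\cdot)$ and $\mathsf m$ are differentially algebraic. By \eqref{eq:m}, so is the pair correlation.
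\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}(b)]
\emph{Step 1: the Gaussian ensemble.}
Under $\CJ_{N,\beta,\delta}$, the variables $\lambda_j=\sqrt{2\delta/\theta}\cot(\phi_j/2)$ have density proportional to
\[
|\Delta(\lambda)|^\beta\prod_j(1+\theta\lambda_j^2/2\delta)^{-\delta-\theta(N-1)-1}.
\]
For $z=0$, the function $h_0$ is $\mathbb P(\max\lambda_j\le x)$, with $x$ a M\"obius function of $\xi$. Shifting every $\lambda_j$ by $x$ extends this probability holomorphically to $|\Im x|<1$ when $\delta$ is large. By dominated convergence it tends locally uniformly, as $\delta\to\infty$, to the same probability for the weight $e^{-\beta\lambda^2/4}$.

In that ensemble put $\mu_j=N^{1/6}(\lambda_j-2\sqrt N)$ and $F_{\beta,N}(x)=\mathbb P(\max\mu_j\le x)$. By Lemma~\ref{lem:closure}, the functions $F_{\beta,N}$ satisfy equations of bounded complexity. They converge to $F_\beta$ at its continuity points \cite{RRV2011}. By Vitali's theorem and Lemma~\ref{lem:closure}, it remains to bound them, uniformly in $N$, on a complex neighbourhood of each compact real interval.

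\emph{Step 2: a contour deformation.}
Fix $L<x$, and parametrize the particles in $[L,x]$ as $L+\tau(x-L)$. The resulting integral is holomorphic in $\Re x>L$. Evaluate it at $x+i\varepsilon$ with $L=x-1$. This moves $\mu\le x$ to $\mu+i\varepsilon\chi(\mu)$, where $\chi(\mu)=(\mu-x+1)_+$. For $x$ in a compact set and $\mu,\mu'\le x$,
\[
\Bigl|\frac{\chi(\mu)-\chi(\mu')}{\mu-\mu'}\Bigr|^2\le\frac C{(1+\mu^2)(1+\mu'^2)}.
\]
Put $S=\sum_j(1+\mu_j^2)^{-1}$, and use $|1+iy|\le e^{y^2/2}$. The modulus of the Vandermonde factor grows by a factor of at most $e^{C\varepsilon^2S^2}$. The Jacobian and the Gaussian weight contribute at most $e^{C\varepsilon^2S}$. Therefore
\begin{equation}\label{eq:edge}
|F_{\beta,N}(x+i\varepsilon)|\le\E e^{C\varepsilon^2(S+S^2)}.
\end{equation}

\emph{Step 3: a Gaussian tail for $S$.}
We use the loop-equation method of Bourgade--Mody--Pain \cite{BMP2022}. Let $u=\sum_j(\mu_j-i)^{-1}+N^{1/3}+\frac i2N^{-1/3}$, so that $S\le\Im u\le|u|$. Integration by parts gives
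\[
\E\Bigl[f\Bigl(\theta\bigl(u^2-i+\tfrac14N^{-2/3}\bigr)+(1-\theta)\sum_j(\mu_j-i)^{-2}\Bigr)\Bigr]=\E\sum_j\frac{\partial_{\mu_j}f}{\mu_j-i}.
\]
With $f=u^k\bar u^{k+2}$ and $k\ge0$, this yields
\[
\theta\,\E|u|^{2k+4}\le(2\theta+2k+2)\,\E|u|^{2k+2}+|1-\theta|\,\E|u|^{2k+3}.
\]
Hence $\E|u|^{2k+4}\le C(k+1)\E|u|^{2k+2}$. The case $k=0$ bounds $\E|u|^2$, and induction gives $\E|u|^{2k}\le C^kk!$, uniformly in $N$. So \eqref{eq:edge} is bounded for small $\varepsilon$.
\end{proof}

\section{The fusion series}\label{sec:series}
From now on $\beta$ is irrational. Let $\Lambda=\Z_{\ge0}+\beta\Z_{\ge0}$. We say that a family $f_N$ of Banach-space valued functions on $(0,1]$ has a \emph{uniform expansion} if, for every $A$,
\begin{equation}\label{eq:uniform}
f_N(r)=\sum_{\gamma\in\Lambda,\ \gamma<A}f_{N,\gamma}\,r^\gamma+O(r^A),
\end{equation}
with coefficients and implied constant bounded uniformly in large $N$. If $f_N$ is scalar and converges pointwise, then the limit has an expansion and the coefficients converge. This follows by taking subsequences and using the uniqueness of asymptotic expansions.

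Let $\mathbb A_n$ be the space of continuous functions on the closed unit polydisc of $\CC^n$ that are holomorphic inside it, with the supremum norm.

\begin{lemma}\label{lem:expansion}
For $n\ge1$, the $\mathbb A_n$-valued functions $\Phi_n(r)(\tau)=J_{N,n}(r\tau;r)$ have a uniform expansion.
\end{lemma}
\begin{proof}
In the integral defining $J_{N,n}$, either all $|y_k|>1$, or we can single out the $y_k$ nearest to the origin. This gives
\begin{equation}\label{eq:recursion}
\Phi_n(r)(\tau)=\Phi_n(1)(r\tau)+\int_r^1y^{n\beta}\mathcal H(y)(r\tau/y)\,dy,
\end{equation}
where
\[
\mathcal H(y)(\tau)=\sum_\pm\prod_l(1\mp\tau_l)^\beta\,\Phi_{n+1}(y)(\tau,\pm1).
\]
We prove \eqref{eq:uniform} for all $n$ and all $A\notin\Z+\beta\Z$, by induction on $m_0=\lceil A\rceil$. For $A<0$ it is Lemma~\ref{lem:bound}. For $A>0$ we may assume that $\mathcal H$ has been expanded to order $A'=A-n\beta-1$.

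Let $\Pi_m$ be the projection onto homogeneous polynomials of degree $m$. By Cauchy's estimate and the Schwarz lemma, for $f\in\mathbb A_n$ and $0<u\le1$,
\[
f(u\,\cdot)=\sum_{m<m_0}u^m\Pi_mf+u^{m_0}\mathcal T_uf,\qquad \|\Pi_m\|\le1,\quad\|\mathcal T_u\|\le m_0+1.
\]
This handles the first term of \eqref{eq:recursion}.

Consider a term $y^\gamma f$ of $\mathcal H$, and put $\sigma=n\beta+1+\gamma<A$. This number is irrational. The contribution of the term is
\[
\sum_{m<m_0}\frac{r^m-r^\sigma}{\sigma-m}\Pi_mf+r^\sigma\int_0^1u^{m_0-\sigma-1}\mathcal T_uf\,du+O(r^{m_0}).
\]
The remainder $\mathcal E(y)=O(y^{A'})$ of $\mathcal H$ contributes
\[
\sum_{m<m_0}r^m\int_0^1y^{n\beta-m}\Pi_m\mathcal E(y)\,dy+O(r^A),
\]
because $m<A<m_0$. All these bounds are uniform in $N$.
\end{proof}

By \eqref{eq:janossy}, $p_{N,n}(r)$ is $r^{n+\beta\binom n2}$ times a function with a uniform expansion. By Lemma~\ref{lem:bound}, $\sum_{n\ge n_0}C^np_{N,n}(r)=O(r^{n_0})$ uniformly in $N$. So $G_\beta(\cdot,z)$ and $\mathsf m$ have expansions. Since $\beta$ is irrational, we may regard these as series in $\CC[[x,T]]$, with $T=x^\beta$. Only the probabilities with $n\ge3$ occur in the difference of the two sides of the next formula, and hence
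\begin{equation}\label{eq:Gm}
G_\beta(x,z)\equiv1+(z-1)\frac x{2\pi}+(z-1)^2\,\mathsf m(x)\pmod{T^3}.
\end{equation}

These expansions, and their finite-$N$ versions, may be differentiated term by term. Indeed, Proposition~\ref{prop:analytic} and Cauchy's estimate show that the $k$th derivative of a remainder $O(x^A)$ is $O(x^{-k})$. Interpolation on $[x,2x]$ then bounds its first derivative by $O(x^{A/2-1})$. We can iterate, and $A$ is arbitrary. Thus \eqref{eq:m} gives an expansion of $\rho^{(2)}_\beta$ of the form stated in Theorem~\ref{thm:fusion}.

\begin{proposition}\label{prop:R0}
For irrational $\beta>0$, we have $\mathcal R_0(x)=e^{-i\theta x}\mathcal B(-ix)$.
\end{proposition}
\begin{proof}
Let $n=N-2$, and let $\mathsf m_N(x)$ be the mean number of pairs of the circular ensemble in an arc of length $x/N$. The substitution $r=2N\tan(x/4N)$ shows that the coefficients of $\mathsf m_N$ converge to those of $\mathsf m$. Moreover
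\begin{equation}\label{eq:mN}
\mathsf m_N''(x)=C_{N,2}\bigl(2N\sin\tfrac x{2N}\bigr)^\beta\,\frac{I(x/N,\beta)}{I(0,\beta)},
\end{equation}
where
\[
I(\varphi,\lambda)=\int_{(0,2\pi)^n}|\Delta(e^{i\phi})|^\beta\prod_j|1-e^{i\phi_j}|^\lambda\,|e^{i\varphi}-e^{i\phi_j}|^\beta\,d\phi.
\]
We need the coefficient of $\varphi^m$ in the expansion of $I(\varphi,\beta)$, for each integer $m\ge0$.

\emph{Step 1: large $\lambda$.}
Put $2\delta=\lambda+\beta$ and $s_j=(1-e^{i\phi_j})^{-1}$. Then $I(\varphi,\lambda)/I(0,\lambda)$ is the $\CJ_{n,\beta,\delta}$ expectation of $\prod_j|e^{-i\varphi/2}(1-(1-e^{i\varphi})s_j)|^\beta$. The quantities inside the absolute values are real and equal $1$ at $\varphi=0$. The error in the Taylor polynomial of degree $m$ is at most $|\varphi|^{m+1}$ times a polynomial in $\max|s_j|$. So for large $\lambda$ we may take expectations term by term.

Let $P_\kappa$ be the monic Jack polynomial with parameter $1/\theta$, and put $[a]_\kappa=\prod_{(i,j)\in\kappa}(a+c_{ij})$. We use the standard identities \cite[Chapters 12 and 13]{Forrester2010}
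\[
\prod_j(1-ys_j)^{-a}=\sum_\kappa\frac{[a]_\kappa}{H'_\kappa}P_\kappa(s)\,y^{|\kappa|},\qquad P_\kappa(1^n)=\frac{[n\theta]_\kappa}{H_\kappa}.
\]
We also use Kadell's integral \cite{Kadell1997}. For the density proportional to $|\Delta(s)|^{2\theta}\prod_j(s_j(1-s_j))^{-b}$ on $[0,1]^n$, with $b<1$, it states that
\begin{equation}\label{eq:kadell}
\E P_\kappa(s)=P_\kappa(1^n)\,\frac{[1-b+\theta(n-1)]_\kappa}{[2-2b+2\theta(n-1)]_\kappa}.
\end{equation}

Our $s_j$ have a density of the same form on the line $\Re s=1/2$, with $b=\theta(n-1)+1+\delta$. Formula \eqref{eq:kadell} remains true there for $|\kappa|\le m$ and large $b$. To see this, let $\mathsf p_k=\sum_js_j^k$, and let $f$ be a product of such power sums. Integrate by parts with the vector field $s^{k+1}(1-s)$. On both contours this gives the same relation
\[
b\,\E[(2\mathsf p_{k+1}-\mathsf p_k)f]=\E g,
\]
where $g$ is a symmetric polynomial, independent of $b$, of degree at most $k+1+\deg f$. These relations form a linear system for the moments of degree at most $m$. The coefficient of $b$ in this system is triangular and invertible. So for large $|b|$ the moments are the same rational functions of $b$ on both contours.

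Thus, to order $m$,
\begin{equation}\label{eq:finiteseries}
\frac{I(\varphi,\lambda)}{I(0,\lambda)}=e^{-i\theta n\varphi}\sum_\kappa\frac{[-2\theta]_\kappa[-\delta]_\kappa[n\theta]_\kappa}{[-2\delta]_\kappa H_\kappa H'_\kappa}\,(1-e^{i\varphi})^{|\kappa|}.
\end{equation}

\emph{Step 2: continuation to $\lambda=\beta$.}
Let $\chi$ be a smooth even cutoff equal to $1$ near the origin. The function $I$ is even in $\varphi$. Consider its Mellin transform
\[
\mathcal M(s,\lambda)=\frac12\int_\R|\varphi|^{s-1}\chi(\varphi)I(\varphi,\lambda)\,d\varphi.
\]
Both for large $\lambda$ and for $\lambda=\beta$, the coefficient of $\varphi^m$ is the residue at $s=-m$.

The full integrand in $(\varphi,\phi)$ has compact support. Locally it is a smooth function times $|f_1|^{s-1}|f_2|^\lambda|f_3|^\beta$, with $f_1,f_2,f_3$ real analytic. Resolution of singularities reduces these functions to monomials \cite{Atiyah1970}. Hence $\mathcal M$ is meromorphic on $\CC^2$, and its poles lie on lines
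\[
k_1s+k_2\lambda+k_3\beta\in\Z,
\]
for finitely many triples of nonnegative integers with $(k_1,k_2)\ne(0,0)$. Since $\beta$ is irrational, such a line passes through $(-m,\beta)$ only if $k_2=k_3=0$. It is then the line $s=-m$ itself.

The residue at $s=-m$ is therefore holomorphic in $\lambda$ outside a closed discrete set that does not contain $\beta$. By the identity theorem, \eqref{eq:finiteseries} with $\delta=2\theta$ gives the integer powers in the expansion of $I(\varphi,\beta)/I(0,\beta)$. Substitute this in \eqref{eq:mN} and let $N\to\infty$. Coefficient by coefficient, $[n\theta]_\kappa(1-e^{ix/N})^{|\kappa|}\to(-i\theta x)^{|\kappa|}$, which proves the proposition.
\end{proof}

\section{The fusion poles and proofs for irrational \texorpdfstring{$\beta$}{beta}}\label{sec:poles}
The denominators that matter in \eqref{eq:B} are
\[
d_{ij}=c_{ij}-4\theta=j-1-\theta(i+3).
\]
The factor $d_{ij}$ first appears in degree $ij$, and in that degree it comes only from the $i\times j$ rectangle. The next lemma shows that the hook products introduce no further poles.

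\begin{lemma}\label{lem:integral}
Regard $u$ and $\theta$ as indeterminates, and put
\[
\mathcal N_m(u)=\prod_{ab\le m}(c_{ab}-u)\sum_{|\kappa|=m}\frac{m!\,\theta^m}{H_\kappa H'_\kappa}\prod_{(a,b)\in\kappa}\frac{(c_{ab}-2\theta)^2}{c_{ab}-u}.
\]
Then $\mathcal N_m\in\Z[u,\theta]$.
\end{lemma}
\begin{proof}
The expression is a polynomial in $u$, since each box of $\kappa$ has $ab\le m$. The weights $m!\,\theta^m/(H_\kappa H'_\kappa)$ form the Jack--Plancherel measure. By Kerov \cite{Kerov2000}, this is the law at time $m$ of a Markov chain that adds one box at each step. Given the contents $c_1,\ldots,c_t$ of the first $t$ boxes, the next content satisfies
\[
\E\Bigl[\frac1{u-c_{t+1}}\Bigm|c_1,\ldots,c_t\Bigr]=\frac1u\prod_{k\le t}\frac{(u-c_k)(u-c_k-1+\theta)}{(u-c_k-1)(u-c_k+\theta)}.
\]
Expanding at $u=\infty$ shows that the conditional moments of $c_{t+1}$ lie in $\Z[\theta,c_1,\ldots,c_t]$. By induction, all joint moments of the contents lie in $\Z[\theta]$. The sum over $\kappa$ therefore belongs to $\Z[\theta][[1/u]]$, and the claim follows.
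\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fusion}]
The expansion was established in Section~\ref{sec:series}. Suppose that $\mathcal R_0$, and hence $\mathcal B$, is differentially algebraic. The coefficients of an equation of given complexity solve a homogeneous linear system over $\Q(\theta)$, so they may be taken in $\Q(\theta)$.

If $\theta$ is transcendental, take them in $\Q[\theta]$ with no common factor. Each $b_m$ is a rational function of $\theta$ whose poles are rational. We may therefore specialize to $\theta=\sqrt2$ and keep a nonzero equation. So it suffices to reach a contradiction when $\theta$ is algebraic of degree $d\ge2$.

Let $L$ and $m_0$ be given by Lemma~\ref{lem:hurwitz} for $\mathcal B$. Let $n$ be large, and consider the prime ideals $\pp$ of $\Q(\theta)$ above rational primes $p>n$. The number $\theta$ is a unit at all of them. Call $\pp$ \emph{exceptional} if it divides one of the numbers
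\[
L(m)\quad(m_0\le m\le n),\qquad m-2\theta,\quad m-3\theta,\quad 1+m\theta\quad(0\le m\le2n+3).
\]
These numbers are nonzero, have bounded denominators, and have norms $n^{O(1)}$. Each is therefore divisible by $O(1)$ of our prime ideals. So there are at most $C_0n$ exceptional ideals, where $C_0$ depends only on $\theta$ and $L$.

\emph{Step 1: if $\pp$ divides some $d_{ij}$ with $ij\le n$, then $\pp$ is exceptional.}
Suppose it is not, and choose such a pair $(i,j)$ with $m=ij$ minimal. If $i'j'=m$ and $i'\ne i$, then
\[
i\,d_{ij}-i'd_{i'j'}=(i'-i)\bigl(1+\theta(i+i'+3)\bigr)
\]
is a $\pp$-unit. Hence $d_{ab}$ is a unit for every $(a,b)\ne(i,j)$ with $ab\le m$.

Let $\kappa$ be the $i\times j$ rectangle. It is the only partition of $m$ that contains the box $(i,j)$, so
\[
\mathcal N_m(c_{ij})=\frac{m!\,\theta^m}{H_\kappa H'_\kappa}\prod_{(a,b)\in\kappa}(c_{ab}-2\theta)^2\prod_{\substack{ab\le m\\(a,b)\notin\kappa}}(d_{ab}-d_{ij}).
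\]
For $a\le2$, the factor $c_{ab}-2\theta$ is a unit because $\pp$ is not exceptional. For $a\ge3$ it equals $d_{a-2,b}$, which is also a unit. The factors of the last product and $m!\,\theta^m$ are units, and $H_\kappa H'_\kappa$ is $\pp$-integral. So $\mathcal N_m(c_{ij})$ has valuation at most zero. By Lemma~\ref{lem:integral} it is a unit.

Since $c_{ij}\equiv4\theta\pmod\pp$, the same lemma shows that $\mathcal N_m(4\theta)$ is a unit. Therefore
\[
b_m=\frac{\mathcal N_m(4\theta)}{m!\prod_{ab\le m}d_{ab}}
\]
is not $\pp$-integral. This contradicts Lemma~\ref{lem:hurwitz}.

\emph{Step 2: more than $C_0n$ ideals divide some $d_{ij}$ with $ij\le n$.}
Fix $S$, and let $s$ be a rational prime with $5\le s\le S$. Take $i=s-3$ and $J=\lfloor n/i\rfloor$. The numbers $d_{ij}$ with $j\le J$ are $k-s\theta$, for $0\le k<J$.

Choose a positive integer $e$ such that $e\theta$ is an algebraic integer, and let $f(k)$ be the norm of $e(k-s\theta)$. Then $f\in\Z[k]$ is irreducible over $\Q$, of degree $d$. Let $\varrho(M)$ be its number of roots modulo $M$. We use two classical facts \cite{Nagell1921}: the numbers $\varrho(p^l)$ are bounded, and $\sum_{p\le y}\varrho(p)p^{-1}\log p=\log y+O(1)$. With constants depending on $\theta$ and $S$, the primes $p\le Sn$ contribute to $\sum_{k<J}\log|f(k)|$ at most
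\[
\sum_{p\le Sn}\log p\sum_{l\ge1:\ p^l\le CJ^d}\varrho(p^l)\Bigl(\frac J{p^l}+1\Bigr)=J\log J+O(J).
\]
The whole sum is $dJ\log J+O(J)$, and each of its terms is at most $d\log J+O(1)$. Since $d\ge2$, at least $(\frac12-o(1))J$ of the values $f(k)$ have a prime factor $p>Sn$. For large $n$, at least $J/4$ of these $k$ are not divisible by $s$. For each such $k$, choose an ideal $\pp$ above $p$ that divides $k-s\theta$.

The fractions $k/s$ obtained in this way are distinct. If two of them gave the same ideal, then $p$ would divide the nonzero integer $ks'-k's$, whose modulus is at most $Sn$. So the ideals are distinct, and their number is at least
\[
\frac14\sum_{5\le s\le S,\ s\text{ prime}}\Bigl\lfloor\frac n{s-3}\Bigr\rfloor.
\]
The sum of the reciprocals of the primes diverges. Choosing first $S$ and then $n$ large makes this number exceed $C_0n$, which contradicts Step 1.
\end{proof}

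\begin{proof}[Proof of Theorem~\ref{thm:main} for irrational $\beta$]
Let $f$ be either $\rho^{(2)}_\beta(0,\cdot)$, or $\partial_x^2G_\beta(\cdot,z)$ with $z\ne1$. The case $z=0$ corresponds to the gap probability. Suppose that $f$ is differentially algebraic. Expansions respect products and derivatives, so the expansion of $f$ satisfies the same equation in $\CC((x))[[T]]$, with $T'=\beta T/x$. By \eqref{eq:m} and \eqref{eq:Gm}, its coefficient of $T$ is a nonzero multiple of $\mathcal R_0$. Lemma~\ref{lem:coeff} then contradicts Theorem~\ref{thm:fusion}.
\end{proof}

\section{Checks against known formulas}
The first coefficients in \eqref{eq:B} are
\[
b_1=-\theta,\qquad b_2=\frac{2\theta^2(5\theta-1)}{5(4\theta-1)}.
\]
The hook factor $1+\theta$ cancels in $b_2$, as Lemma~\ref{lem:integral} requires. The linear term of $\mathcal R_0$ vanishes, and its quadratic coefficient is
\[
\frac{\theta^2}2-b_2=-\frac{\theta^2}{10(4\theta-1)}=-\frac{\beta^2}{40(2\beta-1)},
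\]
in agreement with \eqref{eq:fang}. The poles $2\beta=1$, $2\beta=3$ and $5\beta=2$ of the fourth-order coefficient in \cite{Fang2026c} are the zeros of $d_{12}$, $d_{14}$ and $d_{22}$.

For even $\beta$ we have $q=1$, so Proposition~\ref{prop:ode} gives an equation of order at most two. At $\beta=2$ this matches the $2\times2$ system for orthogonal polynomials and their Cauchy transforms. For other even $\beta$ it matches the size of the Lax pairs in \cite{Rumanov2015}.

\section{Further directions}
\begin{enumerate}[label=(\roman*)]
\item \emph{Minimal equations.} The equation obtained from \eqref{eq:det} has far higher order than necessary, already at $\beta=2$. The crossing relations \eqref{eq:crossing} do not depend on $\alpha$. This suggests that the minimal equation is a reduction of an isomonodromic system of rank at most $2q$. We have not proved that it has the Painlev\'e property.
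\item \emph{The soft edge.} Our approach to Conjecture~\ref{conj:edge} would need a formal series attached to $F_\beta$ that plays the role of $\mathcal R_0$.
\item \emph{Larger clusters.} For irrational $\beta$, formula \eqref{eq:Gm} shows that $E_\beta(k;\cdot)$ is not differentially algebraic when $k\le2$. The cases $k\ge3$ call for the poles of the $k$-point fusion series, the first of which is the pole $k\beta=1$ of \cite{Fang2026a}.
\end{enumerate}

\appendix
\section{Three lemmas on algebraic differential equations}\label{app}

\begin{lemma}\label{lem:closure}
Suppose that a family of functions satisfies a common equation of complexity at most $K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item After a nonconstant rational change of variable of degree at most two, the family satisfies a common equation whose complexity is bounded in terms of $K$.
\item If a sequence of such families of holomorphic functions converges locally uniformly, member by member, then the limit family satisfies a common equation of complexity at most $K$.
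\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the chain rule is an invertible triangular substitution with rational coefficients of bounded degree. For (b), normalize the coefficient vectors of the equations to have length one, and pass to a convergent subsequence. All derivatives converge, so the limit equation holds.
\end{proof}

\begin{lemma}\label{lem:coeff}
Let $\mathbb F\supset\CC(x)$ be a differential field, and extend the derivation to $\mathbb F((T))$ by $T'=cT/x$, where $c\in\CC$. If $f=\sum_{k\ge0}f_kT^k$ is differentially algebraic, then so is every $f_k$.
\end{lemma}
\begin{proof}
Setting $T=0$ commutes with the derivation, so $f_0$ satisfies the same equation as $f$. An element is differentially algebraic exactly when it generates a differential field of finite transcendence degree over $\CC(x)$. Such elements form a field, and this field contains $T$. So $(f-f_0)/T$ is differentially algebraic, and we can iterate.
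\end{proof}

\begin{lemma}[Hurwitz \cite{Hurwitz1889}]\label{lem:hurwitz}
Let $\mathbb K$ be a number field, and let $f=\sum b_mX^m\in\mathbb K[[X]]$ satisfy an algebraic differential equation over $\mathbb K$. Then there are a polynomial $L$ over $\mathbb K$ and an integer $m_0$, with $L(m)\ne0$ for $m\ge m_0$, such that the following holds for all but finitely many prime ideals $\pp$ and for all $n$. If $\pp$ divides none of $L(m_0),\ldots,L(n)$, then $b_0,\ldots,b_n$ are $\pp$-integral.
\end{lemma}
\begin{proof}
Write the equation as $Q[f]=0$, with $Q$ a polynomial in $X$ and in the variables $y_j=(X\partial_X)^jf$. Take $Q$ of minimal degree in the $y_j$. Then the series $(\partial_{y_j}Q)[f]$ are not all zero. Let $\nu$ be the least of their orders, and put
\[
L(m)=\sum_jm^j\,[X^\nu](\partial_{y_j}Q)[f].
\]
This is a nonzero polynomial. Let $f_{<m}$ be the truncation of $f$ below degree $m$. For $m>\nu$, Taylor's formula at $f$ gives
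\[
L(m)\,b_m=-[X^{m+\nu}]\,Q[f_{<m}].
\]
Choose $m_0>\nu$ beyond the integer zeros of $L$. Discard the primes in the denominators of $Q$, of $L$ and of $b_0,\ldots,b_{m_0-1}$. The conclusion follows by induction on $m$.
\end{proof}

\end{document}
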